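\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\textbf{Drift estimation for non-ergodic weighted fractional Ornstein-Uhlenbeck processes with perturbed weights: a threshold at $a^2+b^2=1$}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $|b|<1$ and $|b|<a+1$, and let $B$ be a centered Gaussian process with covariance $\int_0^{s\wedge t}w(u)[(t-u)^b+(s-u)^b]du$, where the known weight $w(t)$ lies between two positive multiples of $t^a$. We study the estimation of $\theta>0$ in $X_0=0$, $dX_t=\theta X_tdt+dB_t$. For $w(t)=t^a$, Alsenafi, Al-Foraih and Es-Sebaiy proved that least squares on $[0,T]$ converges at the rate $T^{-a/2}e^{\theta T}$. We show that this rate is optimal for every such weight if and only if $a^2+b^2<1$ or $b=0$. In these cases, and for the pure power weight in all cases, we prove a matching minimax lower bound for continuous and for equidistant high-frequency observations. If $a^2+b^2\ge1$ and $b\neq0$, we construct smooth weights, equal to $t^a$ for $t\geq1$ and with $w(t)/t^a$ uniformly as close to $1$ as we wish, for which $\theta$ is recovered without error from an arbitrarily short initial piece of the path.
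\end{abstract}

\noindent\textbf{Key words}: Weighted fractional Brownian motion; Non-ergodic Ornstein-Uhlenbeck process; Minimax lower bound; Singularity of Gaussian measures.

\section{Introduction}

In explosive linear models the drift can be estimated at an exponential rate. General accounts of inference for such non-ergodic models can be found in Basawa and Scott \cite{BS} and Dietz and Kutoyants \cite{DK}.

Throughout the paper $|b|<1$ and $|b|<a+1$, so that $a>-1$. A \emph{weight} is a measurable function $w$ such that, for some $M\geq1$,
\begin{equation}\label{weight}
M^{-1}t^a\le w(t)\le Mt^a,\qquad t>0.
\end{equation}
We call $w$ \emph{admissible} if the kernel
\begin{equation}\label{cov}
R^{w,b}(s,t)=\int_0^{s\wedge t}w(u)\left[(t-u)^b+(s-u)^b\right]du
\end{equation}
is nonnegative definite, and we then write $B$ for the centered Gaussian process with this covariance. Bojdecki, Gorostiza and Talarczyk \cite{BGT} proved that $w(t)=t^a$ is admissible. In that case $B$ is the weighted fractional Brownian motion (wfBm). In general
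\begin{equation}\label{incr}
E(B_t-B_s)^2=2\int_s^tw(u)(t-u)^bdu,\qquad s\le t,
\end{equation}
so the covariances of $B$ and the variances of its increments are within a factor $M$ of those of the wfBm. By \cite[Theorem 2.4]{BGT} and Kolmogorov's criterion, we may take $B$ locally H\"older continuous, of an order depending only on $(a,b)$.

We observe the solution of
\begin{equation}\label{OU}
X_0=0;\qquad dX_t=\theta X_tdt+dB_t,
\end{equation}
where $w$ and $b$ are known and $\theta>0$ is not. The law of $(X_t)_{t\le T}$ is denoted by $P_\theta^T$.

For fractional Brownian noise, that is for $w=1$, likelihood estimation was developed in \cite{KL} and its non-ergodic limit law was found in \cite{Tanaka}. The least squares-type estimator (LSE)
\begin{equation}\label{LSE}
\widetilde\theta_T=\frac{X_T^2}{2\int_0^TX_t^2dt}
\end{equation}
was studied for general Gaussian noise in \cite{EEO}. Least squares estimation under wfBm noise with $a<0$ was treated in \cite{SYY,CSC}. The closest work to ours is that of Alsenafi, Al-Foraih and Es-Sebaiy \cite{AAE}. For $w(t)=t^a$ and all $(a,b)$ as above, they obtained a Cauchy limit for $v_T(\widetilde\theta_T-\theta)$, where
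\[
v_T:=T^{-a/2}e^{\theta T}.
\]
They also proved that two discrete versions of the LSE, with step $\Delta_n$ and horizon $T_n=n\Delta_n$, are $\sqrt{T_n}$-consistent under conditions which include $n\Delta_n^3\to0$. They did not consider lower bounds. General weights appear in \cite{RG}, which studies positive definiteness and path properties for the sub-fractional analogue of (\ref{cov}).

Our aim is to decide whether another estimator can beat $v_T$. The LSE has this rate for every admissible weight, and one might expect the lower bound, too, to depend only on the size of $w$. The answer depends on the position of $(a,b)$ relative to the unit circle.

If $a^2+b^2<1$ or $b=0$, then no estimator improves on $v_T$ in the local minimax sense, whatever the admissible weight (Theorem \ref{thm-lower}). No smoothness of $w$ is needed. The disc contains all parameters with $a\le0$. The lower bound also holds for $w(t)=t^a$ and every $(a,b)$.

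If $a^2+b^2\ge1$ and $b\ne0$, then an arbitrarily small relative perturbation of $t^a$, smooth and confined to $(0,1)$, makes the laws $P_\theta^T$, $\theta>0$, mutually singular for every $T>0$ (Theorem \ref{thm-exact}). The drift can then be recovered exactly, although the LSE still has a Cauchy limit at the rate $v_T$. To our knowledge, this threshold has not been observed before.

The circle arises as follows. Testing (\ref{OU}) against a smooth function gives a linear equation for $\theta$ with a Gaussian error. In logarithmic time, the variance of this error is a nonlocal Schr\"odinger form. A small rapid oscillation of the weight near a time $\tau$ can give this form a null vector, and by truncating that vector we obtain an equation with very little noise. The drift term near time $\tau$ has relative size $\tau$. So the question is whether a null vector can decay as fast as $e^{-x}$ in logarithmic time, and this is decided by the sign of $a^2+b^2-1$.

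We borrow several ideas. The passage from $b$ to $-|b|$ in Lemma \ref{lem-form} is a weighted analogue of the relation between fractional Brownian motions of indices $H$ and $1-H$ in \cite{Jost}. Testing a supersolution against its reciprocal is Moser's device \cite{Moser}, see \cite{DKP} for a nonlocal version. Formula (\ref{IMS}) is the usual localization identity \cite{FLS}, and null vectors at critical coupling are a standard tool of criticality theory \cite{PT}.

Section 2 contains the analysis of the quadratic form. Section 3 proves the lower bound and constructs the example for continuous-time observation, and Section 4 treats discrete-time observations. After a short conclusion, the Appendix gives the general comparison of Gaussian laws on which the lower bound rests.

\section{Auxiliary Results}

The letters $c,C$ denote positive constants which may change from line to line. We put
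\[
\beta=|b|,\qquad \gamma=\frac{a+1-\beta}{2}>0,\qquad \kappa=\gamma+\beta=\frac{a+1+\beta}{2}.
\]

\subsection{The quadratic form of the noise}

Let $\cD_T$ be the space of functions in $C^\infty([0,\infty))$ which vanish on $[T,\infty)$, and let $\cD=\bigcup_T\cD_T$. For $|\alpha|<1$ and $\theta\ge0$ define
\[
I^\alpha\phi(u)=-\frac{1}{\Gamma(1+\alpha)}\int_0^\infty\phi'(u+r)r^\alpha dr,\qquad
J_\theta\phi(u)=\int_0^\infty e^{\theta r}\phi(u+r)dr.
\]
These operators preserve $\cD_T$ and commute. The beta integral shows that $I^{-\alpha}$ is the inverse of $I^\alpha$, and $1+\theta J_\theta$ is the inverse of $1-\theta J_0$. Let $\Lambda=I^{-b}$ if $b>0$, and let $\Lambda$ be the identity otherwise. For a continuous path $Z$ and $\phi\in\cD$, set
\[
Z[\phi]=-\frac{1}{\sqrt{2\Gamma(1+b)}}\int_0^\infty(\Lambda\phi)'(t)Z_tdt,\qquad
Q_w(\phi)=\int_0^\infty w(t)\phi(t)I^{-\beta}\phi(t)dt.
\]
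If $\phi\in\cD_T$, then $Z[\phi]$ depends only on the path up to time $T$. Finally, let $\rho(t)=(t\wedge1)^\gamma e^{\theta t}$.

\begin{lemma}\label{lem-form}
A weight $w$ is admissible if and only if $Q_w\ge0$ on $\cD$. In that case, for $\phi\in\cD$,
\begin{equation}\label{tested}
E\,B[\phi]^2=Q_w(\phi),\qquad X[\phi]=\theta X[J_0\phi]+B[\phi],\qquad X[J_0\phi]=B[J_\theta\phi].
\end{equation}
Moreover, with $C=C(a,b,M,\theta)$,
\begin{align}
Q_w(J_\theta\phi)^{1/2}&\le C\int_0^\infty|\phi|\rho\,dt,\label{Jup}\\
Q_w(J_\theta\phi)&\ge M^{-1}Q_{t^a}(J_0\phi)\qquad\text{if }\phi\ge0.\label{Jlow}
\end{align}
\end{lemma}

\begin{proof}
By Fubini's theorem, for $|\alpha|<1$ and $\psi\in\cD$,
\begin{equation}\label{fubini}
\iint\psi'(s)\psi'(t)R^{w,\alpha}(s,t)\,dsdt=2\Gamma(1+\alpha)\int_0^\infty w\,\psi\,I^\alpha\psi\,dt.
\end{equation}
For $\alpha=b$ and $\psi=\Lambda\phi$, the right side is $2\Gamma(1+b)Q_w(\phi)$ for either sign of $b$. The kernel $R^{w,b}$ is continuous and $\phi\mapsto(\Lambda\phi)'$ maps $\cD$ onto $\cD$. This proves the criterion and the variance formula.

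The second identity in (\ref{tested}) follows from (\ref{OU}) by integration by parts. The third follows from $X_t=B_t+\theta\int_0^te^{\theta(t-s)}B_sds$ and
\begin{equation}\label{Jder}
-(J_\theta\phi)'=\phi+\theta J_\theta\phi.
\end{equation}
Now take $\alpha=-\beta$ in (\ref{fubini}). Since $0\le R^{w,-\beta}(s,t)\le C(s\wedge t)^{2\gamma}\le C(st)^\gamma$, we get
\[
Q_w(J_\theta\phi)^{1/2}\le C\int_0^\infty|\phi(t)|\Big(t^\gamma+\theta\int_0^ts^\gamma e^{\theta(t-s)}ds\Big)dt,
\]
which gives (\ref{Jup}). If $\phi\ge0$, then the right side of (\ref{Jder}) is at least $\phi$. Together with $R^{w,-\beta}\ge M^{-1}R^{t^a,-\beta}\ge0$, this gives (\ref{Jlow}).
\end{proof}

In the rest of this section we assume $b\ne0$, except in Lemma \ref{lem-L1}. Integration by parts gives
\[
I^{-\beta}\phi(s)=c_\beta\int_s^\infty\frac{\phi(s)-\phi(t)}{(t-s)^{1+\beta}}dt,\qquad c_\beta=\frac{\beta}{\Gamma(1-\beta)}.
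\]
We pass to logarithmic time by writing
\begin{equation}\label{logtime}
w(t)=t^am(\log t),\qquad \phi(t)=t^{-\gamma}F(\log t).
\end{equation}
For $r>0$ let
\[
\nu(r)=c_\beta e^r(e^r-1)^{-1-\beta},\qquad
k(r)=e^{-\gamma r}\nu(r)=c_\beta e^{-\kappa r}(1-e^{-r})^{-1-\beta}.
\]
Then $\int_0^\infty(r\wedge1)\nu(r)dr<\infty$. Integration by parts and the beta integral give
\begin{equation}\label{Psi}
\Psi(q):=\int_0^\infty(1-e^{-qr})\nu(r)dr=\frac{\Gamma(q+\beta)}{\Gamma(q)},\qquad \operatorname{Re}q>-\beta.
\end{equation}
The substitution $s=e^x$, $t=e^{x+r}$ yields
\[
Q_w(\phi)=\int_\R mF\,\cA F\,dx,\qquad \cA F(x):=\int_0^\infty\left(F(x)-e^{-\gamma r}F(x+r)\right)\nu(r)dr.
\]
The corresponding symmetric bilinear form is
\begin{equation}\label{E1}
\cE_m(F,G)=\int_0^\infty\!\nu(r)\!\int_\R m(x)\Big[F(x)G(x)-\frac{e^{-\gamma r}}2\big(F(x)G(x+r)+F(x+r)G(x)\big)\Big]dx\,dr,
\end{equation}
where the $x$-integral is taken first. We write $\cE_m(F)=\cE_m(F,F)$. This quantity is linear in $m$ and depends only on the values of $m$ on $\{F\ne0\}$.

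Put $\delta_rF(x)=F(x+r)-F(x)$. Double integrals below are over $x\in\R$ and $r>0$. If $m$ is bounded and Lipschitz, of any sign, then rearranging the inner integral in (\ref{E1}) gives
\begin{equation}\label{E2}
\cE_m(F,G)=\frac12\iint m(x)\,\delta_rF(x)\,\delta_rG(x)\,k(r)\,dxdr+\int_\R V_mFG\,dx,
\end{equation}
with the bounded potential $V_m(x)=\Psi(\gamma)m(x)+\frac12\int_0^\infty(m(x)-m(x-r))k(r)dr$. In particular
\begin{equation}\label{gap}
\cE_1(F)\ge\Psi(\gamma)\|F\|_2^2,\qquad \Psi(\gamma)>0,
\end{equation}
and $\cE_1^{1/2}$ is an equivalent norm on the Sobolev space $\cH=H^{\beta/2}(\R)$. For such $m$, formulas (\ref{E1}) and (\ref{E2}) define the same bounded form on $\cH$. The functions $F$ which correspond to $\phi\in\cD$ belong to $\cH$.

We use the following standard facts, see \cite{DPV}. The space $C_c^\infty(\R)$ is dense in $\cH$, and $\cH$ embeds compactly in $L^2_{loc}$. Also, $\cH$ is stable under multiplication by bounded Lipschitz functions and under $F\mapsto f(F)$ for Lipschitz $f$ with $f(0)=0$.

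Three identities can be read from (\ref{E1}). First, if $F,G\ge0$ and $FG=0$, then
\begin{equation}\label{disjoint}
\cE_m(F,G)=-\frac12\iint m(x)\big(F(x)G(x+r)+F(x+r)G(x)\big)k(r)\,dxdr.
\end{equation}
Hence $\cE_m(|F|)\le\cE_m(F)$ when $m\ge0$. Second, for bounded Lipschitz $\eta$,
\begin{equation}\label{IMS}
\cE_m(\eta F)=\cE_m(F,\eta^2F)+\frac12\iint m(x)F(x)F(x+r)(\delta_r\eta(x))^2k(r)\,dxdr.
\end{equation}
Third, for compactly supported Lipschitz $G$,
\begin{equation}\label{Lm}
\cE_m(F,G)=\int_\R F\,\cL_mG\,dx,\qquad \cL_mG:=\tfrac12\big(m\cA G+\cA^*(mG)\big)\in L^2\cap L^\infty,
\end{equation}
where $\cA^*$ is defined like $\cA$, with $x-r$ in place of $x+r$.

We call $m$ \emph{regular} if it is bounded and Lipschitz, $\inf m>0$, and $\cE_m\ge c\,\cE_1$ on $\cH$ for some $c>0$.

The unit circle enters only through the next lemma.

\begin{lemma}\label{lem-circle}
Let $\Phi=\int_0^\infty(2-2e^{-\gamma r}\cosh r)\nu(r)dr\in[-\infty,\infty)$. If $a^2+b^2<1$, then $\Phi<0$. If $a^2+b^2\ge1$, then $\kappa>1$ and $\Phi\ge0$.
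\end{lemma}

\begin{proof}
If $\kappa\le1$, then $\Phi=-\infty$. Also $|a|\le1-\beta$, so $a^2+b^2<1$. If $\kappa>1$, then (\ref{Psi}) gives
\[
\Phi=\Psi(\gamma+1)+\Psi(\gamma-1)=\frac{\Gamma(\kappa-1)}{\Gamma(\gamma+1)}\big[\kappa(\kappa-1)+\gamma(\gamma-1)\big]
=\frac{\Gamma(\kappa-1)}{2\Gamma(\gamma+1)}(a^2+b^2-1).\qedhere
\]
\end{proof}

\subsection{An inequality inside the disc}

Let $\cH_-$ be the closed subspace of those $F\in\cH$ which vanish on $(0,\infty)$. In the next lemma it is essential that $C$ depends neither on the Lipschitz constant of $m$ nor on the constant in $\cE_m\geq c\,\cE_1$.

\begin{lemma}\label{lem-key}
Suppose that $a^2+b^2<1$. There is $C=C(a,b,M)$ such that, for every regular $m$ with $M^{-1}\le m\le M$,
\begin{equation}\label{key}
\int_{-\infty}^0e^x|F(x)|dx\le C\,\cE_m(F)^{1/2},\qquad F\in\cH_-.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem-circle}, monotone convergence and continuity, we can fix $D>0$ and then $\mu\in(0,1)$, depending only on $(a,b)$, such that
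\begin{equation}\label{muD}
\int_0^\infty\left(2-2e^{-\gamma r}\cosh(\mu r)1_{\{r\le D\}}\right)\nu(r)dr\le0.
\end{equation}
By the Riesz theorem there is $h\in\cH_-$ with $\cE_m(h,F)=\int e^xF\,dx$ for all $F\in\cH_-$. We will show that the local averages of $h$ grow at most like $e^{\mu|x|}$.

\emph{Step 1: positivity of $h$.} Let $0\le f\in C_c^\infty(-\infty,0)$. The function $\cL_mf$ is bounded, and it is nonpositive outside the support of $f$. So $\eps\cL_mf\le e^x$ for some $\eps>0$. For $Z=h-\eps f$, formulas (\ref{Lm}) and (\ref{disjoint}) give $0\le\cE_m(Z,Z^-)\le-\cE_m(Z^-)$, and hence $Z\ge0$. Thus $h$ is bounded away from zero on compact subsets of $(-\infty,0)$.

Consequently, if $\omega\ge0$ is Lipschitz with compact support in $(-\infty,0)$, then $\omega/(mh)$ is a nonnegative element of $\cH_-$. Pairing it with $h$ in (\ref{E1}), we obtain
\begin{equation}\label{logtest}
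0\le\int_0^\infty\nu(r)\int_\R\omega(x)\left[2-e^{-\gamma r}\left(\frac{h(x+r)}{h(x)}+\frac{(mh)(x-r)}{(mh)(x)}\right)\right]dx\,dr.
\end{equation}

\emph{Step 2: local oscillation of $\log h$.} Let $K_y=[y-D-1,y+D+1]$, where $y\le z:=-D-3$. Take $\omega=\eta^2$ with $\eta(x)=(1-\operatorname{dist}(x,K_y))^+$, and put
\[
Y_1=\eta(x)\sqrt{\frac{h(x+r)}{h(x)}},\qquad Y_2=\eta(x+r)\sqrt{\frac{(mh)(x)}{(mh)(x+r)}},
\]
each being zero where its factor $\eta$ vanishes. Then (\ref{logtest}) reads
\begin{equation}\label{YY}
\iint(Y_1-Y_2)^2k(r)\,dxdr\le2\int_0^\infty\nu(r)\int_\R\left(\eta^2-e^{-\gamma r}Y_1Y_2\right)dx\,dr.
\end{equation}
With $u=\frac12\log m$ we have $Y_1Y_2=\eta(x)\eta(x+r)e^{u(x)-u(x+r)}$. Since $e^v\ge1+v$,
\begin{align*}
\int Y_1Y_2\,dx&\ge\int\eta(x)\eta(x+r)dx+\int u(x)\eta(x)\big(\eta(x+r)-\eta(x-r)\big)dx\\
&\ge\int\eta^2dx-C(r\wedge1).
\end{align*}
So the right side of (\ref{YY}) is at most $C$. When $x$ and $x+r$ lie in $K_y$, we have $k(r)\ge c$ and $Y_1Y_2\le M$. The integral of $Y_1^2+Y_2^2$ over these pairs is therefore at most $C$, which gives $\int_{K_y}h\cdot\int_{K_y}h^{-1}\le C$. Put $\ell_y=\log\int_{K_y}h$. From $|\log v|\le v+v^{-1}$ we conclude that
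\begin{equation}\label{osc}
\int_{K_y}|\log h-\ell_y|\,dx+\int_{K_y}|\log(mh)-\ell_y|\,dx\le C.
\end{equation}

\emph{Step 3: growth of $h$.} Let $y<z$. Take $\omega(x)=\sigma(x-y)-\sigma(x-z)$, where $\sigma(x)=x^+\wedge1$, so that $\int\omega=z-y$. For $|r|\le D$, the function $\sigma(\cdot-r-y)-\sigma(\cdot-y)$ is supported in $K_y$, is bounded by $|r|$, and has integral $-r$. The same is true with $z$ in place of $y$. So (\ref{osc}) shows that, for both $f=\log h$ and $f=\log(mh)$,
\[
\left|\int\omega(x)\big(f(x+r)-f(x)\big)dx-r(\ell_z-\ell_y)\right|\le C|r|,\qquad |r|\le D.
\]
Put $d=\ell_y-\ell_z-\mu(z-y)$. We apply $e^v\ge e^{v_0}(1+v-v_0)$, first with $v_0=-\mu r$ and then with $v_0=\mu r$. For $0<r\le D$ this gives
\begin{align*}
\int\omega(x)\frac{h(x+r)}{h(x)}dx&\ge e^{-\mu r}(z-y-rd-Cr),\\
\int\omega(x)\frac{(mh)(x-r)}{(mh)(x)}dx&\ge e^{\mu r}(z-y+rd-Cr).
\end{align*}
Insert these bounds in (\ref{logtest}) and discard the two ratios when $r>D$. The coefficient of $z-y$ is the left side of (\ref{muD}). Hence
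\[
2d\int_0^Dr\sinh(\mu r)k(r)dr\le C.
\]
Thus $d\le C$, that is, $\int_{K_y}h\le Ce^{\mu(z-y)}\int_{K_z}h$. Since $\mu<1$, summing over $y=z,z-1,\dots$ yields
\begin{equation}\label{Eh}
\cE_m(h)=\int_{-\infty}^0e^xh\,dx\le C\int_{z-D-1}^0h\,dx.
\end{equation}

\emph{Step 4: conclusion.} Fix a nonzero $G\ge0$ in $C_c^\infty(0,1)$. Then $\cE_m(G)\le M\int G|\cA G|\le C$. By (\ref{disjoint}) and the Cauchy-Schwarz inequality,
\[
\int_{z-D-1}^0h\,dx\le-C\,\cE_m(h,G)\le C\,\cE_m(h)^{1/2}.
\]
With (\ref{Eh}) this gives $\cE_m(h)\le C$. Finally,
\[
\int e^x|F|\,dx=\cE_m(h,|F|)\le C\,\cE_m(|F|)^{1/2}\le C\,\cE_m(F)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-L1}
Let $w$ be admissible, and suppose that
\begin{equation}\label{cases}
a^2+b^2<1,\qquad\text{or}\qquad b=0,\qquad\text{or}\qquad w(t)\equiv t^a.
\end{equation}
Then there is $C=C(a,b,M,\theta)$ such that, for all $T\ge1$ and $\phi\in\cD_T$,
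\begin{equation}\label{L1}
\int_0^T|\phi|\rho\,dt\le Cv_T\,Q_w(\phi)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
If $b=0$, then $Q_w(\phi)=\int w\phi^2$ and $\int_0^T\rho^2/w\le Cv_T^2$, so the Cauchy-Schwarz inequality suffices.

Let $b\ne0$. We first reduce to regular $m$. Let $m_\eps=\eps+m*j_\eps$, where $0<\eps<1$ and $j_\eps\ge0$ is a standard mollifier. For $F\in C_c^\infty(\R)$, Lemma \ref{lem-form} gives
\[
\cE_{m_\eps}(F)=\eps\cE_1(F)+\int j_\eps(y)\,\cE_m(F(\cdot+y))dy\ge\eps\cE_1(F).
\]
So $m_\eps$ is regular and $M^{-1}\le m_\eps\le M+1$. Since $m_\eps\to m$ almost everywhere, (\ref{L1}) passes to the limit by dominated convergence.

Assume then that $m$ is regular. Inequality (\ref{key}) holds by Lemma \ref{lem-key} if $a^2+b^2<1$, and by (\ref{gap}) if $m=1$. Translating it by $\log T$ gives $\int_0^T|\phi|t^\gamma dt\le CTQ_w(\phi)^{1/2}$. Hence
\[
\int_0^{T/2}|\phi|\rho\,dt\le CTe^{\theta T/2}Q_w(\phi)^{1/2}\le Cv_TQ_w(\phi)^{1/2}.
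\]
For the other half, let $\chi=\chi_0(\cdot-T)$, where $\chi_0\in C_c^\infty(0,1)$ is a fixed probability density. Then $Q_w(\chi)\le CT^a$. Let $F$ and $G$ correspond to $\phi$ and $\chi$ by (\ref{logtime}). In the original variables, (\ref{disjoint}) reads
\[
\frac{c_\beta}2\int_0^T\!\!\int_T^{T+1}\frac{w(s)|\phi(s)|\chi(t)}{(t-s)^{1+\beta}}dtds=-\cE_m(|F|,G)\le CT^{a/2}Q_w(\phi)^{1/2}.
\]
Since $\rho(s)\le CT^{-a}e^{\theta T}w(s)(T+1-s)^{-1-\beta}$ on $[T/2,T]$, this completes the proof.
\end{proof}

\subsection{Almost null vectors on and outside the circle}

We first show that positivity can be destroyed by a uniformly small perturbation.

\begin{lemma}\label{lem-small}
For every $\eps>0$ there are $g_0,F_0\in C_c^\infty(-1,0)$ with $|g_0|\le\eps$ and $\cE_{1+g_0}(F_0)<0$.
\end{lemma}

\begin{proof}
Fix a nonzero $f\in C_c^\infty(-1,0)$ with $0\le f\le1$, and let $F_0(x)=f(x)(1+N^{-\beta/2}\cos Nx)$. Since $\int_0^\infty|\delta_rf(x)|k(r)dr\le C$, we have, uniformly in $x$ and $N$,
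\[
\cA(fe^{iN\cdot})(x)=\Psi(\gamma-iN)f(x)e^{iNx}+O(1).
\]
By (\ref{Psi}) and Stirling's formula, $|\Psi(\gamma-iN)|\sim N^\beta$ as $N\to\infty$. So
\[
\cA F_0(x)=\lambda_Nf(x)\cos(Nx+\alpha_N)+O(1),
\]
with $\lambda_N\sim N^{\beta/2}$ and $\alpha_N$ real. As $\int f^2\cos(Nx+\alpha_N)dx=O(1/N)$, we get $\cE_1(F_0)=O(1)$. On the other hand, for $g_0(x)=-\eps f(x)\cos(Nx+\alpha_N)$ we get $\cE_{g_0}(F_0)\sim-\frac\eps2N^{\beta/2}\int f^3$. It remains to take $N$ large.
\end{proof}

Under (\ref{logtime}), the operator $J_0$ becomes
\[
\cJ F(x)=\int_0^\infty e^{-\gamma r}e^{x+r}F(x+r)dr.
\]
It is bounded in $L^2$ on functions supported in a fixed left half-line.

\begin{lemma}\label{lem-step}
Suppose that $a^2+b^2\ge1$. Let $m$ be regular with $m-1\in C_c^\infty(x_0,\infty)$, and let $0<\eps<\frac12$ and $N>0$. Then there are $g,F\in C_c^\infty(-\infty,x_0)$ such that $|g|\le\eps$, $F\ge0$, $m+g$ is regular, and
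\begin{equation}\label{gain}
\|\cJ F\|_2^2>N\,\cE_{m+g}(F).
\end{equation}
\end{lemma}

\begin{proof}
A common translation of $m,g,F$ only multiplies the left side of (\ref{gain}) by a constant. Since $N$ is arbitrary, we may therefore translate $m$ so that $x_0\ge2$ is as large as we wish. It is fixed in Step 3, before the parameter $L\ge1$ introduced below. The constants $c,C$ may depend on $m$ up to translation, but not on $x_0$ or $L$.

\emph{Step 1: a null vector.} Take $g_0,F_0$ from Lemma \ref{lem-small}, and let $g_L=g_0(\cdot+L)$. Then $\cE_{m+g_L}(F_0(\cdot+L))<0$. So there is a largest $s_*\in(0,1)$ for which $\cE_*:=\cE_{m+s_*g_L}$ is nonnegative. By linearity, $m+sg_L$ is regular for $0\le s<s_*$. The function $m+s_*g_L$ is not regular, since otherwise $s_*$ could be increased.

Choose $F_n$ with $\cE_1(F_n)=1$ and $\cE_*(F_n)\to0$, converging weakly in $\cH$ to some $h$. By (\ref{E2}),
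\[
\cE_*(F_n)\ge c+\int\big(V_{m+s_*g_L}-\Psi(\gamma)\big)F_n^2\,dx.
\]
The function in parentheses is bounded and tends to zero at $\pm\infty$, and $F_n\to h$ in $L^2_{loc}$. Hence $h\ne0$. By weak lower semicontinuity, $\cE_*(h)=0$. Replacing $h$ by $|h|$, we may assume $h\ge0$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{null}
\cE_*(h,G)=0\qquad\text{for all }G\in\cH.
\end{equation}

\emph{Step 2: the cost of truncation.} Let $p(x)=e^{-\kappa|x|}$ and $S=\int hp\,dx>0$. Let $\eta=1-(x^+\wedge1)$. If $\delta_r\eta(x)\ne0$, then $x<1$ and $x+r>0$, so $|x|+|x+r|\le r+2$. It follows that $(\delta_r\eta(x))^2k(r)\le Cp(x)p(x+r)$. By (\ref{IMS}) and (\ref{null}),
\begin{equation}\label{cost}
\cE_*(\eta h)=\cE_*((1-\eta)h)\le CS^2.
\end{equation}
Since $(1-\eta)g_L=0$, we have $\cE_*((1-\eta)h)=\cE_m((1-\eta)h)$. As $m$ is regular, we deduce
\begin{equation}\label{right}
\int_1^\infty h^2dx\le CS^2.
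\end{equation}

\emph{Step 3: a lower bound for $h$ on the left.} For $1\le y\le L$ we test (\ref{null}) with $\chi_y(x)=(e^{-|x|}-e^{-y})^+$. Note that
\[
\cL_1G(x)=\Psi(\gamma)G(x)+\frac12\int_\R\big(G(x)-G(u)\big)k(|u-x|)du.
\]
By Lemma \ref{lem-circle}, $\kappa>1$, so this formula also applies to $G(x)=e^x$, and it gives $\cL_1e^x=\frac12\Phi e^x\ge0$. Write $e^{-|u|}=e^u-2\sinh(u)1_{\{u>0\}}$. For $x\le0$ we obtain
\[
\cL_1(e^{-|\cdot|})(x)\ge\int_0^\infty\sinh(u)k(u-x)du\ge c\,p(x).
\]
By symmetry, $\cL_1(e^{-|\cdot|})\ge cp$ on all of $\R$.

The function $e^{-|x|}-\chi_y(x)$ is bounded by $e^{-y}$ and has Lipschitz constant at most $e^{-y}$. Hence $\cL_1\chi_y\ge cp-Ce^{-y}$, which we use for $|x|\le y$. For $|x|>y$ we use $\chi_y(-y+u)\le e^{-y}(e^u-1)$ for $u\geq0$, the evenness of $\chi_y$, and the fact that $e^{\kappa r}k(r)$ decreases. These give
\[
|\cL_1\chi_y(x)|\le e^{-y}e^{-\kappa(|x|-y)}\int_0^\infty(e^u-1)k(u)du\le Ce^{-y}e^{-\kappa(|x|-y)}.
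\]
In that region also $p(x)\le e^{-y}e^{-\kappa(|x|-y)}$. Since $g_L$ is supported to the left of $-y$, we have $\cL_{g_L}\chi_y=g_L\cL_1\chi_y$. Altogether,
\[
\cL_{1+s_*g_L}\chi_y(x)\ge c\,p(x)-Ce^{-y}e^{-\kappa(|x|-y)^+},\qquad x\in\R.
\]

The remaining term $\cL_{m-1}\chi_y$ vanishes on $(-\infty,x_0)$. It involves only the values of $\chi_y$ on $[x_0,\infty)$, where $\chi_y$ and its Lipschitz constant are at most $e^{-x_0}$. So $\|\cL_{m-1}\chi_y\|_2\le Ce^{-x_0}$. Now (\ref{null}), (\ref{right}) and $\int_0^1h\le CS$ give
\begin{align*}
cS&\le Ce^{-x_0}S+Ce^{-y}\int_\R h(x)e^{-\kappa(|x|-y)^+}dx\\
&\le C\left(e^{-x_0}+\sqrt y\,e^{-y}\right)S+C\int_{-\infty}^0e^xh(x)q(x+y)dx,
\end{align*}
where $q(u)=e^{-u}$ for $u\ge0$ and $q(u)=e^{(\kappa-1)u}$ for $u<0$. Fix $x_0$ and $y_0\geq1$, independently of $L$, so large that the first term is at most $cS/2$ for $y\ge y_0$. Then
\begin{equation}\label{flux}
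S\le C\int_{-\infty}^0e^xh(x)q(x+y)dx,\qquad y_0\le y\le L.
\end{equation}

\emph{Step 4: conclusion.} Since $\log q$ is Lipschitz, $\int_0^\infty e^{-\gamma r}q(u-r)dr\ge c\,q(u)$. So (\ref{flux}) and Fubini's theorem give $S\le C\int\cJ(\eta h)(x)q(x+y)dx$. The function $q$ is integrable because $\kappa>1$. Apply the Cauchy-Schwarz inequality and integrate over $y\in[y_0,L]$ to get
\[
(L-y_0)S^2\le C\|\cJ(\eta h)\|_2^2.
\]
By (\ref{cost}), $\|\cJ(\eta h)\|_2^2>N\cE_*(\eta h)$ once $L$ is large enough. Cutting off and mollifying $\eta h$, we find a nonnegative $F\in C_c^\infty(-\infty,2)$ which satisfies the same strict inequality. Finally take $g=sg_L$, with $s<s_*$ close enough to $s_*$.
\end{proof}

\section{Estimation based on continuous-time observation}

We begin with the cases in which the rate of \cite{AAE} cannot be improved. We write $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$.

\begin{theorem}\label{thm-lower}
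Assume that $|b|<1$ and $|b|<a+1$. Let $w$ be an admissible weight and let $\theta>0$. Then $v_T(\widetilde\theta_T-\theta)=O_P(1)$ as $T\to\infty$.

Suppose in addition that $a^2+b^2<1$, or $b=0$, or $w(t)\equiv t^a$. Then there is $C=C(a,b,M,\theta)$ such that, for all $T\ge1$ and $\theta'>0$,
\begin{equation}\label{TV}
d_{TV}(P_\theta^T,P_{\theta'}^T)\le Cv_T|\theta'-\theta|.
\end{equation}
Consequently, for every $\delta>0$ and every estimator $\theta_T^*$ based on $(X_t)_{t\le T}$,
\begin{equation}\label{minimax}
\max_{\vartheta\in\{\theta,\ \theta+2\delta/v_T\}}P_\vartheta^T\big(v_T|\theta_T^*-\vartheta|\ge\delta\big)\ge\frac12-C\delta.
\end{equation}
\end{theorem}

\begin{proof}
The solution of (\ref{OU}) can be written as
\begin{equation}\label{decomp}
X_t=e^{\theta t}\zeta-U_t,\quad \zeta=\theta\int_0^\infty e^{-\theta s}B_sds,\quad U_t=\theta\int_0^\infty e^{-\theta s}(B_{t+s}-B_t)ds.
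\end{equation}
The kernel (\ref{cov}) is positive for $s,t>0$, so $E\zeta^2>0$ and $\zeta\ne0$ almost surely. From (\ref{weight}) and (\ref{incr}) we get $EU_t^2\le C(1+t)^a$. Expanding the squares, we see that $X_T^2$ and $2\theta\int_0^TX_t^2dt$ are both equal to $e^{2\theta T}\zeta^2+O_P(T^{a/2}e^{\theta T})$. This proves the first assertion.

To prove (\ref{TV}), consider the statistics $X[\phi-\theta'J_0\phi]$, $\phi\in\cD_T$. The operators $1-\theta'J_0$, $\Lambda$ and $d/dt$ are bijections of $\cD_T$. So these statistics are all the integrals $\int\psi X\,dt$ with $\psi\in\cD_T$, and they generate $\sigma(X_t,t\le T)$. By (\ref{tested}), they equal $B[\phi]$ when the drift is $\theta'$, and $B[\phi+(\theta-\theta')J_\theta\phi]$ when it is $\theta$.

It therefore suffices to check the assumptions of Theorem \ref{thm-app} for $\mathcal V=\cD_T\subset L^1([0,T],\rho\,dt)$, $Q=Q_w$ and $J=J_\theta$. Lemma \ref{lem-L1} gives $(\mathcal C1)$ with $A_1=Cv_T$, and (\ref{Jup}) gives $(\mathcal C2)$ with $A_2=C$. This proves (\ref{TV}).

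The complements of the two events in (\ref{minimax}) are disjoint. By (\ref{TV}), the sum of the two probabilities is thus at least $1-2C\delta$.
\end{proof}

For all the remaining parameters, there is no lower bound valid for all admissible weights.

\begin{theorem}\label{thm-exact}
Assume that $0<|b|<1$, $|b|<a+1$ and $a^2+b^2\ge1$. For every $\eps\in(0,\frac12)$ there is an admissible weight $w\in C^\infty(0,\infty)$ such that
\[
\sup_{t>0}\left|\frac{w(t)}{t^a}-1\right|\le\eps,\qquad \lim_{t\to0}\frac{w(t)}{t^a}=1,\qquad w(t)=t^a\ \text{ for }t\ge1,
\]
and there are deterministic functions $\phi_j\in\cD_{e^{-j}}$, not depending on $\theta$, such that for every $\theta>0$,
\begin{equation}\label{exact}
\frac{X[\phi_j]}{X[J_0\phi_j]}\longrightarrow\theta\quad\text{almost surely, as }j\to\infty.
\end{equation}
In particular, for every $T>0$, the drift is almost surely determined by $(X_t)_{t\le T}$, and the laws $P_\theta^T$, $\theta>0$, are mutually singular.
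\end{theorem}

\begin{proof}
Start with $m_0=1$. At stage $j\geq1$, choose $x_j\le-j$ strictly to the left of the supports of all the functions $g_i,F_i$ with $1\leq i<j$. Lemma \ref{lem-step} gives $g_j,F_j\in C_c^\infty(-\infty,x_j)$ such that $|g_j|\le\eps/j$, $F_j\ge0$, the function $m_j=m_{j-1}+g_j$ is regular, and
\[
\|\cJ F_j\|_2^2>64^j\,\cE_{m_j}(F_j).
\]
Let $m=1+\sum_{j\geq1}g_j$, and let $w,\phi_j$ correspond to $m,F_j$ by (\ref{logtime}). The supports of the $g_j$ are disjoint and move to $-\infty$, so $w$ is smooth and has the three displayed properties. By dominated convergence, $Q_w$ is the limit on $\cD$ of the nonnegative forms associated with the $m_j$. So $w$ is admissible by Lemma \ref{lem-form}.

For $i>j$, the function $g_i$ vanishes on the support of $F_j$. Hence
\[
s_j^2:=E\,B[\phi_j]^2=Q_w(\phi_j)=\cE_{m_j}(F_j)>0.
\]
By (\ref{tested}), (\ref{Jlow}) with $M=2$, and (\ref{gap}),
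\[
E\,X[J_0\phi_j]^2=Q_w(J_\theta\phi_j)\ge\tfrac12\cE_1(\cJ F_j)\ge\tfrac12\Psi(\gamma)\,64^js_j^2.
\]
Both variables are centered Gaussian. So each of the inequalities
\begin{equation}\label{BC}
|B[\phi_j]|\le2^js_j,\qquad |X[J_0\phi_j]|\ge4^js_j
\end{equation}
fails with probability at most $C2^{-j}$. By the Borel-Cantelli lemma, almost surely both hold for all large $j$. By (\ref{tested}), the error in (\ref{exact}) is then at most $2^{-j}$. The last assertion follows because the $j$-th ratio uses only the path on $[0,e^{-j}]$.
\end{proof}

\begin{remark}\rm
The LSE does not profit from this perturbation. Theorem 6.1 of \cite{AAE} gives a nondegenerate Cauchy limit for $v_T(\widetilde\theta_T-\theta)$ whenever $B$ has H\"older paths and variance bounded by a power of $t$, and the variables $T^{-a/2}e^{-\theta T}\int_0^Te^{\theta t}dB_t$ have a positive limiting variance and are asymptotically uncorrelated with each $B_s$. These conditions hold for the weight of Theorem \ref{thm-exact}. Indeed, by (\ref{incr}) the increments of $B$ after time $1$ have the same law as those of the wfBm, so the limiting variance is the one found in \cite{AAE}. The decorrelation follows as there from $\partial_tR^{w,b}(s,t)=O(t^{b-1})$ and $b-1-a/2<0$.
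\end{remark}

\section{Estimation based on discrete-time observations}

We now observe $X_{i\Delta_n}$, $i=0,\dots,n$, and put $T_n=n\Delta_n$. Let $d_n=\Delta_n\lceil1/\Delta_n\rceil$. When $T_n>d_n$, define the elementary ratio estimator
\[
\bar\theta_n=\frac1{d_n}\log\left|\frac{X_{T_n}}{X_{T_n-d_n}}\right|.
\]
For the model of \cite{AAE}, the next theorem shows that the rate $\sqrt{T_n}$ can be raised to $v_{T_n}$ by changing the estimator, and no further.

\begin{theorem}\label{thm-discrete}
Assume that $|b|<1$, $|b|<a+1$, $w$ is an admissible weight, and $\Delta_n\to0$.
\begin{itemize}
\item[(i)] If $T_n\to\infty$, then $v_{T_n}(\bar\theta_n-\theta)=O_P(1)$.
\item[(ii)] Under (\ref{cases}), every estimator based on the sample satisfies (\ref{minimax}) with $T=T_n\vee1$. If moreover $\sup_nT_n<\infty$, then no sequence of estimators is consistent for all $\theta>0$.
\item[(iii)] For the parameters and the weight of Theorem \ref{thm-exact}, there are estimators which are strongly consistent for all $\theta>0$ as soon as $\inf_nT_n>0$.
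\end{itemize}
\end{theorem}

\begin{proof}
(i) By (\ref{decomp}), $\log|X_t|=\theta t+\log|\zeta|+O_P(1/v_t)$ as $t\to\infty$. Apply this at $t=T_n$ and $t=T_n-d_n$, and note that $d_n\to1$.

(ii) The sample is a function of the path, so Theorem \ref{thm-lower} applies. If $T_n$ is bounded, then (\ref{TV}) provides $\theta'\ne\theta$ for which the laws of the sample are at distance at most $\frac12$ for all $n$. This excludes consistency at both points.

(iii) Let $X^n_t=X_{\Delta_n\lfloor t/\Delta_n\rfloor}$. The path $X$ is H\"older continuous on $[0,1]$ of some order $\alpha=\alpha(a,b)>0$, with an almost surely finite constant $\xi$. So there are deterministic constants $C_j$, not depending on $\theta$, such that
\[
|X^n[\phi_j]-X[\phi_j]|+|X^n[J_0\phi_j]-X[J_0\phi_j]|\le C_j\Delta_n^\alpha\xi.
\]
For large $n$, let $j=j(n)$ be the largest $j\le n$ with $C_j\Delta_n^\alpha\le s_j$. Then $j(n)\to\infty$. Eventually $e^{-j}\le T_n$, so that $X^n[\phi_j]/X^n[J_0\phi_j]$ is a function of the sample. By (\ref{tested}) and (\ref{BC}), almost surely for large $n$,
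\[
\left|\frac{X^n[\phi_j]}{X^n[J_0\phi_j]}-\theta\right|\le\frac{2^j+(1+\theta)\xi}{4^j-\xi}\longrightarrow0.\qedhere
\]
\end{proof}

\section{Conclusion}

For $|b|<1$, $|b|<a+1$ and known admissible weights comparable to $t^a$, we have determined the parameters for which the least squares rate of \cite{AAE} is always optimal.
\begin{itemize}
\item If $a^2+b^2<1$ or $b=0$, then $T^{-a/2}e^{\theta T}$ is the optimal rate for every such weight, from the whole path or from equidistant observations with step tending to zero. For the pure power weight this holds for all $(a,b)$.
\item If $a^2+b^2\ge1$ and $b\ne0$, then there are such weights, arbitrarily close to $t^a$ in ratio, for which any initial piece of the path determines $\theta$.
\end{itemize}
The lower bounds concern the rate and not the constant. The weight of Theorem \ref{thm-exact} is defined through critical coupling constants and is not given in closed form. We have not determined the best rate in $\Delta_n$ in Theorem \ref{thm-discrete}(iii).

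\section{Appendix}

We use Grothendieck's theorem in the following form, see \cite[Chapters 1--3]{DJT}. There is an absolute constant $K_G$ such that, for every bounded linear map $\mathsf T$ from a space $L^1$ over a $\sigma$-finite measure into a Hilbert space, and all $f_1,\dots,f_n\in L^1$,
\begin{equation}\label{groth}
\sum_i\|\mathsf Tf_i\|^2\le K_G^2\|\mathsf T\|^2\sup_{\|\psi\|_\infty\le1}\sum_i\langle f_i,\psi\rangle^2.
\end{equation}

Let $\mathcal V$ be a dense subspace of such a space $L^1$, and let $J:\mathcal V\to\mathcal V$ be linear. Let $(G(\phi))_{\phi\in\mathcal V}$ be a centered Gaussian family, linear in $\phi$, and put $Q(\phi,\psi)=E\,G(\phi)G(\psi)$ and $Q(\phi)=Q(\phi,\phi)$. Consider the following assumptions.
\begin{itemize}
\item[$(\mathcal C1)$] $\|\phi\|_{L^1}\le A_1Q(\phi)^{1/2}$ for all $\phi\in\mathcal V$.
\item[$(\mathcal C2)$] $Q(J\phi)^{1/2}\le A_2\|\phi\|_{L^1}$ for all $\phi\in\mathcal V$.
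\end{itemize}

\begin{theorem}\label{thm-app}
Assume $(\mathcal C1)$ and $(\mathcal C2)$, and let $\tau\in\R$. The total variation distance between the laws of $(G(\phi))_{\phi\in\mathcal V}$ and $(G(\phi+\tau J\phi))_{\phi\in\mathcal V}$ is at most $5K_GA_1A_2|\tau|$.
\end{theorem}

\begin{proof}
Put $\delta=K_GA_1A_2|\tau|$. We may assume $\delta\le\frac15$. The total variation distance is the supremum of the distances between finite-dimensional marginals, and $Q$ is positive definite by $(\mathcal C1)$. So it suffices to consider $Q$-orthonormal $e_1,\dots,e_n\in\mathcal V$.

By $(\mathcal C1)$ and Bessel's inequality, $\sum_i\langle e_i,\psi\rangle^2\le A_1^2$ whenever $\|\psi\|_\infty\le1$. By $(\mathcal C2)$, the map $\phi\mapsto G(J\phi)$ extends to an operator from $L^1$ to $L^2(\Omega)$ of norm at most $A_2$. Hence (\ref{groth}) gives $\tau^2\sum_iQ(Je_i)\le\delta^2$.

The two covariance matrices are $\mathrm{Id}$ and $\mathrm{Id}+\Xi$, where
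\[
\Xi_{ij}=\tau Q(e_i,Je_j)+\tau Q(Je_i,e_j)+\tau^2Q(Je_i,Je_j).
\]
By the Bessel and Cauchy-Schwarz inequalities, the Frobenius norm satisfies $\|\Xi\|_F\le2\delta+\delta^2<\frac12$. If $\lambda_i$ are the eigenvalues of $\Xi$, then the Kullback-Leibler divergence of $\mathcal N(0,\mathrm{Id}+\Xi)$ from $\mathcal N(0,\mathrm{Id})$ is
\[
\frac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\frac12\|\Xi\|_F^2.
\]
By Pinsker's inequality, the total variation distance is at most $\frac12\|\Xi\|_F\le5\delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAE} A. Alsenafi, M. Al-Foraih, K. Es-Sebaiy. Least squares estimation for non-ergodic weighted fractional Ornstein-Uhlenbeck process of general parameters. arXiv:2002.06861.

\bibitem{BS} I. V. Basawa, D. J. Scott. \emph{Asymptotic Optimal Inference for Non-ergodic Models}. Springer, 1983.

\bibitem{BGT} T. Bojdecki, L. G. Gorostiza, A. Talarczyk. Some extensions of fractional Brownian motion and sub-fractional Brownian motion related to particle systems. \emph{Electron. Commun. Probab.} 12 (2007). arXiv:math/0702708.

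\bibitem{CSC} P. Cheng, G. Shen, Q. Chen. Parameter estimation for nonergodic Ornstein-Uhlenbeck process driven by the weighted fractional Brownian motion. \emph{Adv. Difference Equ.} (2017).

\bibitem{DKP} A. Di Castro, T. Kuusi, G. Palatucci. Local behavior of fractional $p$-minimizers. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 33 (2016).

\bibitem{DPV} E. Di Nezza, G. Palatucci, E. Valdinoci. Hitchhiker's guide to the fractional Sobolev spaces. \emph{Bull. Sci. Math.} 136 (2012).

\bibitem{DJT} J. Diestel, H. Jarchow, A. Tonge. \emph{Absolutely Summing Operators}. Cambridge University Press, 1995.

\bibitem{DK} H. M. Dietz, Yu. A. Kutoyants. Parameter estimation for some non-recurrent solutions of SDE. \emph{Statist. Decisions} 21 (2003).

\bibitem{EEO} M. El Machkouri, K. Es-Sebaiy, Y. Ouknine. Least squares estimator for non-ergodic Ornstein-Uhlenbeck processes driven by Gaussian processes. \emph{J. Korean Statist. Soc.} 45 (2016).

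\bibitem{FLS} R. L. Frank, E. H. Lieb, R. Seiringer. Hardy-Lieb-Thirring inequalities for fractional Schr\"odinger operators. \emph{J. Amer. Math. Soc.} 21 (2008).

\bibitem{Jost} C. Jost. Transformation formulas for fractional Brownian motion. \emph{Stochastic Process. Appl.} 116 (2006).

\bibitem{KL} M. L. Kleptsyna, A. Le Breton. Statistical analysis of the fractional Ornstein-Uhlenbeck type process. \emph{Stat. Inference Stoch. Process.} 5 (2002).

\bibitem{Moser} J. Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.} 14 (1961).

\bibitem{PT} Y. Pinchover, K. Tintarev. A ground state alternative for singular Schr\"odinger operators. \emph{J. Funct. Anal.} 230 (2006).

\bibitem{RG} J. H. Ram\'irez-Gonz\'alez. Weighted sub-fractional Brownian motion: covariance structure, path properties and Euler approximation. arXiv:2409.04798.

\bibitem{SYY} G. Shen, X. Yin, L. Yan. Least squares estimation for Ornstein-Uhlenbeck processes driven by the weighted fractional Brownian motion. \emph{Acta Math. Sci.} 36 (2016).

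\bibitem{Tanaka} K. Tanaka. Maximum likelihood estimation for the non-ergodic fractional Ornstein-Uhlenbeck process. \emph{Stat. Inference Stoch. Process.} 18 (2015).

\end{thebibliography}

\end{document}
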